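# On the Memory That Reward Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abel et al. (2021) proved that Markov reward fails to express some sets of acceptable policies, some policy orders, and some trajectory orders. We study how much memory reward needs to express them all. Consider an environment with $n$ states, $k$ actions, $P=k^n$ policies, and $e$ transitions of positive probability. In every such environment, almost every set of acceptable policies requires a reward machine with $\Omega(P/(e\log_2 P))$ states, and almost every total order on policies requires $\Omega(P/e)$. This holds even if the designer also chooses the transition probabilities and the discount. In every irreducible environment we give matching constructions, and the leading constant is exactly one when $e/n\to\infty$. For policy orders, the matching construction assumes no ties and a mild precision condition. For orders on trajectories of length $N$, the worst-case memory is exactly $k(nk)^{N-2}$.

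## 1 Introduction

When Markov reward cannot express a task, how far short does it fall? The main theorem of Abel et al. [1, Theorem 4.1] exhibits inexpressible tasks of three types in a two-state environment. Their exclusive-or example disappears once reward may remember the previous action. This leaves open whether a little memory is always, or at least usually, enough. We show that it is not, in three steps.

**1. A Measure of Inexpressibility.** We keep the setting of [1], in which a designer, Alice, conveys a task to an agent, Bob, through reward. We let Alice use a finite automaton to compute reward, and we count its states. Markov reward is the case of one state.

**2. Limits of Bounded Memory.** Theorem 4.1 strengthens the theorem of [1]. For policy tasks, "some environment" becomes every environment, "some task" becomes almost every task, and one memory state becomes exponentially many. For trajectory orders we give an explicit hardest task.

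**3. Matching Constructions.** Theorem 4.2 shows that these bounds are tight. For instance, if all transition probabilities are positive, the memory needed to express every set of acceptable policies is
$$(1+o(1))\,\frac{k^{n-1}}{n^3\log_2 k}.$$
With any fixed fraction less memory, almost none of these sets can be expressed.

Thus a typical policy task is as demanding as the worst one. Moreover, the dynamics of an irreducible environment enter our bounds through a single number, the count of possible transitions.

## 2 Background

An environment is a finite controlled Markov process $E=(\mathcal S,\mathcal A,T,\gamma,s_0)$ with $0<\gamma<1$. We write $n=|\mathcal S|$ and $k=|\mathcal A|\ge2$. The set of deterministic policies is $\Pi=\mathcal A^{\mathcal S}$, of size $P=k^n$.

An *edge* is a triple $(s,a,s')$ with $T(s'\mid s,a)>0$. The number of edges is $e$, so $nk\le e\le n^2k$. The smallest positive transition probability is $p$. The environment is *irreducible* if, under every policy, every state can reach every other.

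Logarithms have base two. Asymptotic statements hold for fixed $k$ along any sequence of environments with $n\to\infty$.

### 2.1 Other Perspectives on Expressivity

**Characterizations.** Abel et al. [1] decide by linear programming whether a given task has a Markov reward. Bowling et al. [3] characterize Markov reward by axioms on preferences. Skalse and Abate [4] identify which multi-objective, risk-sensitive, and modal tasks it captures. Abel and Ho [5] survey this line of work. These results concern whether a Markov reward exists, while ours concern the cost when it does not.

**Rewards with Memory.** Finite-state rewards go back to Bacchus et al. [6] and are now known as reward machines [7]. The idea of repairing the counterexamples of [1] by constructing a separate state for reward is due to Abel et al. [2], and we do not claim it as new. Subramani et al. [8] compare reward machines of unrestricted size with other formalisms. Shehab et al. [9] learn machines from observed behavior. We know of no earlier tight bound on machine size for any of the three task types.

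**Vector Rewards.** Miura [10] shows that every consistent set of acceptable deterministic policies can be described by thresholds on several Markov rewards, using at most one reward per unacceptable policy. Proposition 4.6 gives a lower bound that covers dimension and memory together.

**Circuit Synthesis.** Our method follows the classical theory of Boolean circuits. The lower bounds combine Shannon's counting argument [11] with Warren's theorem [12]. The shared library of small functions and the covering by Hamming spheres are ideas of Lupanov [13]. The entropy factor for approximation parallels Pippenger [14]. The contraction in Lemma B.2 follows Kallenberg's test for irreducibility [15]. The new difficulty is that a reward machine cannot choose what to read. It sees a policy only along a random walk, on a graph that the policy itself determines.

## 3 An Account of Reward with Memory

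### 3.1 Reward Machines

**Definition 3.1.** A *reward machine* of size $m$ consists of a set $U$ of $m$ memory states, an initial state $u_0$, an update $\delta:U\times\mathcal S\times\mathcal A\times\mathcal S\to U$, and a reward $R:U\times\mathcal S\times\mathcal A\to\mathbb R$. At time $t$ it pays $R(u_t,s_t,a_t)$ and moves to $u_{t+1}=\delta(u_t,s_t,a_t,s_{t+1})$.

We write $V^\pi$ for the expected discounted reward of $\pi\in\Pi$ from $(u_0,s_0)$. Letting $R$ depend on the next state would give the same policy values, since that dependence can be averaged out.

### 3.2 SOAPs, POs, and TOs

The task types and realization criteria are those of [1].

**(SOAP) Set of Acceptable Policies.** A SOAP is a nonempty set $\Pi_G\subseteq\Pi$. The *range* criterion asks that every policy in $\Pi_G$ have higher value than every policy outside it. The *equal* criterion also asks that the values in $\Pi_G$ coincide.

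**(PO) Policy Order.** A PO is a consistent set of comparisons between policies, which their values must satisfy. It is *strict* if it demands no ties. Pairs that it does not compare are unconstrained.

**(TO) Trajectory Order.** A trajectory is any sequence $\tau$ of $N$ state–action pairs that begins at $s_0$. A TO is a consistent set of comparisons between trajectories, possibly with ties, which their discounted returns $G(\tau)$ must satisfy.

**Definition 3.2.** $M_{\rm SOAP}(E)$ is the least $m$ such that every SOAP is realized in $E$, under the equal criterion, by a machine of size at most $m$. We define $M_{\rm PO}(E)$ for strict POs and $M_{\rm TO}(E,N)$ for TOs in the same way.

**Recap.** The theorem of [1] says that size one is sometimes insufficient. We seek the sufficient size. For SOAPs, our lower bounds use the weaker criterion and our constructions meet the stronger one, so the results apply to both.

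## 4 Analysis: The Memory That Reward Needs

Proofs are collected in Appendix B.

### 4.1 Lower Bounds for SOAPs, POs, and TOs

**Theorem 4.1.** *Fix $0<\eta<1$. The following hold in every environment.*

*(a) All but a $2^{-\Omega(P)}$ fraction of SOAPs require a machine of size greater than*
$$(1-\eta)\frac{P}{(e+nk)\log P},$$
*even under the range criterion.*

*(b) All but a $2^{-\Omega(P)}$ fraction of strict total orders on $\Pi$ require size greater than*
$$(1-\eta)\frac{P}{e+2nk}.$$

*(c) For every $n$ and every $N\ge2$, some TO requires size at least $k(nk)^{N-2}$.*

*All three remain true if Alice, after seeing the task, may choose any discount and any transition function with at most $e$ edges.*

For large $n$ each bound exceeds one, which recovers Theorem 4.1 of [1]. Taking $e=n^2k$ allows all transition functions, which recovers their Proposition 4.2.

### 4.2 Constructive Algorithms: Task to Machine

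In an irreducible environment, a decision tree with about $P/(k-1)$ memory states can identify Bob's policy and then pay any amount. This exceeds the bound in Theorem 4.1(a) by a factor of order $e\log P$, which can be as large as $n^3$. We now close the gap.

For POs we use the precision condition
$$\log\frac{2}{\gamma p}\le 2^{o(n)}.\tag{$*$}$$
It holds whenever $\gamma$ and the transition probabilities are rationals with $2^{o(n)}$ bits.

**Theorem 4.2.**

*(a) In an irreducible environment, every SOAP is realized under the equal criterion by a machine of size $O(P/(e\log P))$ with rewards in $\{-1,0\}$.*

*(b) In an irreducible environment satisfying $(*)$, every strict PO is realized by a machine of size $O(P/e)$.*

*(c) In any environment, every TO of length $N\ge2$ is realized by a machine of size $k(nk)^{N-2}$.*

*If $e/n\to\infty$, the constants in (a) and (b) can be taken to be $1+o(1)$.*

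The main idea is to store the task in the memory updates. One memory state has $e$ outgoing transitions, and each can point to one of nearly $P$ destinations. It can therefore hold about $e\log P$ bits. The obstacle is that some transitions must instead be spent on keeping the others within reach. We show that $2k(n-1)$ edges suffice for this, for all policies at once.

**Algorithm 1: SOAP Machine Design (outline).**

1. Find a *backbone* of at most $2k(n-1)$ edges on which every policy remains irreducible.
2. Set aside $O(\log n)$ states. Read the policy on the other states, and call the result its *row*.
3. Build a shared library of tables, each penalizing a chosen subset of a block of about $\log P$ completions of a row.
4. If a row uses many edges outside the backbone, wire those edges to the tables it needs. Let $k$ rows that disagree everywhere share memory states.
5. Group the remaining rows into Hamming spheres, and let each sphere share memory states.

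The algorithm runs in time polynomial in $P$ and uses only the edge set. Its output therefore works for every discount and every transition function with that support.

**Corollary 4.3.** *For irreducible environments,*
$$M_{\rm SOAP}(E)=\Theta\!\left(\frac{P}{e\log P}\right)\qquad\text{and, under }(*),\qquad M_{\rm PO}(E)=\Theta\!\left(\frac Pe\right).$$
*If $e/n\to\infty$, both hold with leading constant $1+o(1)$. In every environment, $M_{\rm TO}(E,N)=k(nk)^{N-2}$ for all $N\ge2$.*

### 4.3 Other Aspects of Memory

Ties and arbitrary precision cost at most an extra factor of order $e/n$.

**Proposition 4.4.** *In an irreducible environment, every function $\Pi\to\mathbb R$ is the value function of a machine of size $O(P/n)$. In particular, this size suffices for every PO, with or without ties.*

Tolerating mistakes saves only a constant factor. Say that a machine *$\varepsilon$-realizes* $\Pi_G$ if some set $\{\pi:V^\pi>\theta\}$ differs from $\Pi_G$ in at most $\varepsilon P$ policies. Let $H$ be the binary entropy function.

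**Proposition 4.5.** *Fix $0<\varepsilon<1/2$. In irreducible environments with $e/n\to\infty$, size*
$$(1-H(\varepsilon)+o(1))\frac{P}{e\log P}$$
*is sufficient to $\varepsilon$-realize every SOAP, and is necessary for almost every SOAP.*

Lastly, let rewards take values in $\mathbb R^c$. As in [10], a policy is accepted when each coordinate of its value meets a threshold.

**Proposition 4.6.** *Fix $0<\eta<1$ and let $c\le P/n^4$. In every environment, almost every SOAP requires a machine with $c$-dimensional rewards to have size greater than $(1-\eta)P/((e+cnk)\log P)$.*

In an irreducible environment, then, $o(e/n)$ reward coordinates save no memory to leading order.

## 5 Examples

**Full Support.** Almost every transition function has $e=n^2k$ and is irreducible. Corollary 4.3 then gives the following sizes.

| Task type | Memory needed to express every task |
|---|---|
| SOAP, either criterion | $(1+o(1))\,k^{n-1}/(n^3\log k)$ |
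| Strict PO, under $(*)$ | $(1+o(1))\,k^{n-1}/n^2$ |
| TO | $k(nk)^{N-2}$ |

By Theorem 4.1, no other dynamics on the same states and actions do better to leading order.

**Rings.** Arrange the states in a ring. Give each state–action pair exactly $b$ possible successors, one of which is the next state on the ring. Then $M_{\rm SOAP}=\Theta(k^n/(bn^2))$. Passing from a deterministic ring to full support thus lowers the required memory by a factor of order $n$.

## 6 Conclusion

We have replaced the existence of inexpressible tasks by tight bounds on the memory that expressing them requires. For SOAPs and strict POs, the bounds also describe almost every task and cannot be evaded by tuning the transition probabilities.

Three questions remain open. We have not found the leading constants when $e/n$ is bounded. For POs with ties, or without $(*)$, our bounds leave a gap between $\Omega(P/e)$ and $O(P/n)$. Finally, our hard policy tasks come from counting, and we have no explicit family that attains the bounds.

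## References

[1] D. Abel, W. Dabney, A. Harutyunyan, M. K. Ho, M. L. Littman, D. Precup, and S. Singh. On the expressivity of Markov reward. *NeurIPS*, 2021.

[2] D. Abel et al. Expressing non-Markov reward to a Markov agent. *RLDM*, 2022.

[3] M. Bowling, J. D. Martin, D. Abel, and W. Dabney. Settling the reward hypothesis. *ICML*, 2023.

[4] J. Skalse and A. Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. *UAI*, 2023.

[5] D. Abel and M. K. Ho. The syntax and semantics of goals. arXiv:2609.19448, 2026.

[6] F. Bacchus, C. Boutilier, and A. Grove. Rewarding behaviors. *AAAI*, 1996.

[7] R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

[8] R. Subramani, M. Williams, M. Heitmann, H. Holm, C. Griffin, and J. Skalse. On the expressivity of objective-specification formalisms in reinforcement learning. *ICLR*, 2024.

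[9] M. L. Shehab, A. Aspeel, and N. Ozay. Learning reward machines from partially observed policies. arXiv:2502.03762, 2025.

[10] S. Miura. On the expressivity of multidimensional Markov reward. arXiv:2307.12184, 2023.

[11] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Technical Journal* 28, 1949.

[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.

[13] O. B. Lupanov. On the synthesis of contact circuits. *Doklady Akademii Nauk SSSR* 119, 1958.

[14] N. Pippenger. Information theory and the complexity of Boolean functions. *Mathematical Systems Theory* 10, 1977.

[15] L. C. M. Kallenberg. Classification problems in MDPs. In *Markov Processes and Controlled Markov Chains*, 2002.

## A Anticipated Questions

*(Q1) Why assume irreducibility?*

Some assumption is needed. Two policies that differ only at an unvisited state have the same value under every machine, as in the steady-state example of [1]. The lower bounds make no such assumption.

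*(Q2) Does Bob see the memory?*

The tasks compare policies in the original set $\Pi$, so these policies do not use it. As in [1], realization concerns values and not the speed of learning. The value gaps in our constructions can be very small.

*(Q3) What if TOs may compare only trajectories of positive probability?*

The upper bound is unaffected. The lower bound is unaffected when $T$ has full support.

## B Proofs

### B.1 Proof of Theorem 4.1

We use Warren's theorem [12]: if $q\ge d$, then $q$ real polynomials of degree at most $\Delta$ in $d$ variables take at most $(4\exp(1)\Delta q/d)^d$ sign patterns in $\{-,+\}^q$. When $\Delta\le d$, this is at most $(11q)^d$. The latter bound also holds for $q<d$, since there are only $2^q$ patterns.

**Lemma B.1.** *Let $m\le P$. Range over all discounts, all transition functions with at most $e$ edges, and all machines of size at most $m$. The number of resulting sets $\{\pi:V^\pi>\theta\}$ is at most*
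$$2^{\,m(e+nk)\log(11P)+O(n^3)},$$
*and the number of resulting strict total orders is at most*
$$2^{\,m(e+2nk)\log(4P)+O(n^3)}.$$

*Proof.* Pad each machine so that $U=\{1,\dots,m\}$ and $u_0=1$. A *skeleton* is a set of $e$ triples containing all edges, together with the restriction of $\delta$ to those triples. There are at most $2^{kn^2}m^{me}$ skeletons.

Fix a skeleton. Take as variables the $mnk$ rewards, the $e$ products $\gamma T(s'\mid s,a)$, and $\theta$. Their number is $d=mnk+e+1$.

Let $K_\pi$ be $\gamma$ times the transition matrix of $\pi$ on $U\times\mathcal S$. Each entry is a variable or zero. Applying Cramer's rule to the Bellman equation gives $V^\pi=\varphi_\pi/\psi_\pi$, where $\psi_\pi=\det(I-K_\pi)$ and both polynomials have degree at most $mn$. For valid parameters $K_\pi$ has spectral radius below one, so $\psi_\pi>0$.

Raising $\theta$ slightly if necessary, we may assume it equals no $V^\pi$. The set $\{\pi:V^\pi>\theta\}$ is then determined by the nonzero signs of the $P$ polynomials $\varphi_\pi-\theta\psi_\pi$. A strict total order is determined by the nonzero signs of the fewer than $P^2$ polynomials $\varphi_\pi\psi_{\pi'}-\varphi_{\pi'}\psi_\pi$ with $\pi\ne\pi'$.

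All these degrees are at most $2mn\le d$. Each skeleton therefore gives at most $(11P)^d$ sets and at most $(11P^2)^d\le(4P)^{2d}$ orders. Multiply by the number of skeletons, using $m\le P$ and $(e+1)\log P=O(n^3)$. ∎

**SOAP.** A SOAP realized under the range criterion has the form $\{\pi:V^\pi>\theta\}$. At the size in part (a), Lemma B.1 allows at most $2^{(1-\eta+o(1))P}$ such sets. There are $2^P-1$ SOAPs.

**PO.** At the size in part (b), the lemma allows at most $2^{(1-\eta+o(1))P\log P}$ orders. There are $P!=2^{(1-o(1))P\log P}$ strict total orders.

**TO.** Let $h_1,\dots,h_q$ be all sequences of $N-1$ pairs that begin at $s_0$, so $q=k(nk)^{N-2}$. Fix a state $s$ and actions $a\ne a'$. Let $\tau_i$ be $h_i$ followed by $(s,a)$, and let $\tau_i'$ be $h_i$ followed by $(s,a')$. Consider the order
$$\tau_1<\tau_2<\dots<\tau_q<\tau_q'<\dots<\tau_2'<\tau_1'.$$
The trajectories $\tau_i$ and $\tau_i'$ have the same memory state $u^{(i)}$ at their last step. Hence
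$$G(\tau_i')-G(\tau_i)=\gamma^{N-1}\big(R(u^{(i)},s,a')-R(u^{(i)},s,a)\big).$$
If the order is realized, the left side strictly decreases with $i$. The $q$ memory states are therefore distinct, whatever $T$ and $\gamma$ are. ∎

### B.2 Proof of Theorem 4.2

Lemmas B.2–B.5 build the common parts of the machines. Lemmas B.6–B.8 then prove the three parts of the theorem. Through Lemma B.7, the environment is irreducible and $n$ is large.

**Lemma B.2 (Backbone).** *There is a set $F$ of at most $2k(n-1)$ edges such that, for every $\pi$, the edges $(s,\pi(s),s')$ in $F$ form a strongly connected graph on $\mathcal S$.*

*Proof.* We maintain $F$ and a partition of $\mathcal S$. The invariant is that, under every policy, any two states in one class reach each other through $F$. Begin with $F=\emptyset$ and singleton classes.

Suppose there are at least two classes. For each class $C$, there is a state $s_C\notin C$ at which every action has an edge into $C$. Otherwise we could choose, at each state outside $C$, an action with no edge into $C$, contradicting irreducibility.

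The map sending $C$ to the class of $s_C$ has no fixed point, so it has a cycle of some length $\ell\ge2$. For each $C$ on the cycle and each action, add to $F$ one edge from $s_C$ into $C$ with that action. Under every policy the classes on the cycle now reach one another, so we merge them.

This step removes $\ell-1$ classes and adds at most $k\ell\le2k(\ell-1)$ edges. Repeat until one class remains. ∎

**Rows and Blocks.** Call the edges outside $F$ *spare*. Let $B$ be the least power of $k$ with $B\ge n^4$. Let $Y$ consist of the $\log_kB$ states with the fewest outgoing spare edges, and put $X=\mathcal S\setminus Y$.

Write a policy as $(x,y)\in\mathcal A^X\times\mathcal A^Y$ and call $x$ its *row*. There are $P/B$ rows. Two rows are *neighbors* if they differ at exactly one state. Fix an order on $Y$ and list $\mathcal A^Y$ lexicographically. A *block* is an interval in this list.

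**Trees and Tables.** Unspecified rewards are zero. Unspecified updates lead to an absorbing memory state $\bot$ that pays nothing.

A memory state *reads* $s$ if it stays unchanged until the environment is in $s$, and then moves according to the action taken there. By irreducibility this happens almost surely, and it happens within $n$ steps along some path of edges.

A tree of such memory states reads a set $Z$ in a fixed order. It has fewer than $k^{|Z|}$ memory states, and each of its $k^{|Z|}$ outcomes can be wired to any memory state. Our machines all begin with a tree that reads $X$, at a cost of at most $P/n^4$.

A *table* for $g:\mathcal A^Y\to\mathbb R$ is a tree that reads $Y$, pays $g(y)$ at the last read, and moves to $\bot$. It has fewer than $B$ memory states. Its time of payment does not depend on $g$. Many transitions may lead to the same table.

**Two Regimes.** Every sequence of environments has a subsequence on which $e/n$ is bounded or tends to infinity. It therefore suffices to prove the bounds in these two regimes, which we call *sparse* and *dense*. In the sparse regime, call every row *poor*.

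In the dense regime, let $f(x)$ count the spare edges $(s,x(s),s')$ with $s\in X$. Let $\mu$ be its mean over all rows. By the choice of $Y$,
$$(1-|Y|/n)(e-2kn)\le k\mu\le e,$$
so $k\mu=(1-o(1))e$. Put $\nu=\mu/n$, which tends to infinity, and $\xi=\nu^{-1/4}$. Call $x$ *rich* if $f(x)\ge(1-\xi)\mu$, and *poor* otherwise.

**Lemma B.3.** *Let $\beta$ be the fraction of rows that have a poor neighbor. Then $\beta=O(n/e)$ in the sparse regime and $\beta=o(n/e)$ in the dense regime.*

*Proof.* The sparse case follows from $\beta\le1$.

In the dense case, changing one action changes $f$ by at most $n$, and $n\le\xi\mu/2$ for large $\nu$. So every neighbor of a poor row has $f\le(1-\xi/2)\mu$. For a uniformly random row, $f/n$ is a sum of independent variables in $[0,1]$ with total mean $\nu$. The Chernoff bound gives
$$\beta\le\exp(-\xi^2\nu/8)=\exp(-\sqrt\nu/8)=o(1/\nu)=o(n/e).\qquad\blacksquare$$

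**Lemma B.4 (Poor rows).** *Declare any set of rows poor, let $\beta$ be the fraction of rows with a poor neighbor, and let $Y'\subseteq Y$. With*
$$O\!\left(\frac{\beta P\,k^{|Y'|}}{nB}\right)$$
*further memory states, each policy $(x,y)$ with a poor row can be led almost surely to a triple $(u,s,a)$, called its exit. Two such policies share an exit exactly when they agree on $X\cup Y'$. The reward and next memory state at each exit may be chosen freely.*

*In particular, $O(\beta P/n)$ further memory states suffice to give these policies any prescribed values.*

*Proof.* Let $r$ be the largest power of two with $r\le|X|$, so $r=\Theta(n)$. Label $r$ states of $X$ as $t_v$, for $v\in\mathbb F_2^{\log r}$, and define
$$h(x)=\sum_{v:\,x(t_v)=a^*}v$$
for a fixed action $a^*$. By averaging, some vector $v^*$ is the value of $h$ on at most $\beta P/(Br)$ of the rows that have a poor neighbor.

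Given a poor row $x$, put $v=h(x)+v^*$. Change the action at $t_v$ to $a^*$ if it is not $a^*$, and to some other action if it is. The result is a neighbor $z$ of $x$ with $h(z)=v^*$. Call it the *center* of $x$. There are at most $\beta P/(Br)$ centers.

For each center $z$, build a tree that reads $Y'$, and let its outcome $y'$ lead to a new memory state $u_{z,y'}$. This takes at most $2k^{|Y'|}$ memory states per center. Wire each poor outcome of the initial tree to the tree of its center.

The memory state $u_{z,y'}$ stays unchanged until it sees a pair $(s,a)$ with $s\in X$ and $a\ne z(s)$. A policy that arrives there has exactly one such pair, which occurs almost surely and, together with $z$, determines $x$. Its exit is $(u_{z,y'},s,a)$.

For the last claim, take $Y'=Y$, so that each policy has its own exit. Send every exit to $\bot$. The value of the policy is its exit reward times $\mathbb E[\gamma^t]>0$, where $t$ is the exit time, so it can be set freely. ∎

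A *port* is a pair consisting of a memory state and an edge, whose update we are free to wire to a table.

**Lemma B.5 (Rich rows).** *In the dense regime, let $1\le J\le2B$. With*
$$(1+o(1))\frac JB\cdot\frac Pe+O(P/n^4)$$
*further memory states, each rich row $x$ can be given $J$ ports with the following property. If port $j$ leads to a table for $g_{x,j}$, then*
$$V^{(x,y)}=\sum_{j=1}^J w_j(x,y)\,g_{x,j}(y),\qquad (\gamma p)^{n^4}\le w_j(x,y)\le1,$$
*and the weights do not depend on the tables.*

*Proof.* Identify $\mathcal A$ with $\mathbb Z_k$. Adding a constant to every coordinate splits the rows into $P/(kB)$ orbits of size $k$. Distinct rows in one orbit disagree at every state of $X$.

Put $q=\lceil J/((1-\xi)\mu)\rceil$. Give each orbit its own memory states $v_0,\dots,v_q$, and write $v_{q+1}=\bot$. Since $k\mu=(1-o(1))e$, their total number is as claimed. Wire each rich outcome of the initial tree to the state $v_0$ of its orbit.

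The state $v_0$ waits for a transition into $s_0$ and then moves to $v_1$. For $1\le i\le q$, the state $v_i$ behaves as follows.

- On a backbone edge that does not end at $s_0$, it stays at $v_i$.
- On a backbone edge that ends at $s_0$, it moves to $v_{i+1}$.
- Each spare edge $(s,a,s')$ with $s\in X$ gives a port. This port belongs to the unique row $x$ in the orbit with $x(s)=a$.

A rich row owns $qf(x)\ge J$ ports. Keep $J$ of them and send all remaining transitions to $\bot$.

A policy can use only the ports of its own row, and each run uses at most one. The formula for $V^{(x,y)}$ follows. Here $w_j$ is the expectation of $\gamma^t$ times the indicator that port $j$ is used, where $t$ is the time of the last read in the table. This weight is at most one and does not depend on the tables.

For the lower bound, fix a policy with a rich row and one of its ports, at $v_i$ with edge $(s,a,s')$. The run enters $v_1$ at $s_0$. By Lemma B.2, the policy has a backbone cycle through $s_0$ of length at most $n$. Following it $i-1$ times leads to $(v_i,s_0)$. The policy also has a simple backbone path from $s_0$ to $s$. That path does not re-enter $s_0$, so the memory remains $v_i$, and the run can then take the port.

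All reads together can be completed in $n^2$ steps, and the wait at $v_0$ in $n$ steps. So some run through this port is paid within $n^2+n(q+1)$ steps. Since $J=O(n^4)$ and $\mu/n\to\infty$, we have $q=o(n^3)$, and this length is at most $n^4$. That run contributes at least $(\gamma p)^{n^4}$ to the weight. ∎

**Lemma B.6.** *Every SOAP is realized under the equal criterion with rewards in $\{-1,0\}$. The size is $O(P/(e\log P))$ in the sparse regime and at most $(1+o(1))P/(e\log P)$ in the dense regime.*

*Proof.* Let $g$ be $0$ on $\Pi_G$ and $-1$ elsewhere. Put
$$L=\lfloor\log(P/n^{12})\rfloor=(1-o(1))\log P.$$
Build one table for every function $\mathcal A^Y\to\{-1,0\}$ supported in a block of length at most $L$. There are at most $B2^L$ such functions, so this library has size at most $B^22^L=O(P/n^4)$.

For rich rows, partition $\mathcal A^Y$ into $J=\lceil B/L\rceil$ blocks of length at most $L$, and apply Lemma B.5. Wire port $j$ of row $x$ to the table that equals $g(x,\cdot)$ on block $j$ and vanishes elsewhere. The cost is $(1+o(1))P/(eL)+O(P/n^4)$.

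For poor rows, let $Y'$ be the initial segment of $Y$ with $L/k<k^{|Y\setminus Y'|}\le L$, and apply Lemma B.4. An exit determines $x$ and $y|_{Y'}$, and hence a block of length at most $L$. Wire it to the table that equals $g(x,\cdot)$ on that block and vanishes elsewhere. Since $k^{|Y'|}<kB/L$, the cost is $O(\beta P/(nL))$. By Lemma B.3, this is $O(P/(eL))$ in the sparse regime and $o(P/(eL))$ in the dense regime.

In both cases $V^\pi$ is a positive multiple of $g(\pi)$. Acceptable policies thus have value zero, and all others have negative value. Finally, $eL=O(n^3)$, so the terms $O(P/n^4)$ are $o(P/(eL))$. ∎

**Lemma B.7.** *Under $(*)$, every strict PO is realized. The size is $O(P/e)$ in the sparse regime and at most $(1+o(1))P/e$ in the dense regime.*

*Proof.* Extend the PO to a total order, with ranks $r(\pi)\in\{1,\dots,P\}$ increasing with preference. It suffices to arrange that
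$$r(\pi)-1<V^\pi\le r(\pi)\quad\text{for all }\pi.\tag{1}$$

Lemma B.4 gives every policy with a poor row exactly its rank, at cost $O(\beta P/n)$. By Lemma B.3, this settles the sparse regime and costs $o(P/e)$ in the dense regime.

For rich rows, a table for each rank would be too expensive. We instead combine a coarse payment with a small correction.

*Rounding.* Put $W=n^4\log(2/(\gamma p))$. Then $P\le2^W$, and all weights in Lemma B.5 lie in $[2^{-W},1]$. For $0<\alpha\le1$, let $\Sigma(\alpha)$ consist of zero and the integer powers of $1+\alpha$ in $[1,2^{2W}]$. Since $\log(1+\alpha)\ge\alpha$,
$$|\Sigma(\alpha)|\le2+2W/\alpha.$$
If $1\le\rho\le P$ and $2^{-W}\le w\le1$, rounding $\rho/w$ down to a power of $1+\alpha$ gives $\sigma\in\Sigma(\alpha)$ with
$$0\le\rho-w\sigma<\alpha\rho.\tag{2}$$

Put $D=n^{12}W$. By $(*)$, $D=2^{o(n)}\le P$. Let $\Sigma_1=\Sigma(D/P)$ and $\Sigma_2=\Sigma(1/D)$. Then $|\Sigma_1|=O(P/n^{12})$ and $|\Sigma_2|=2^{o(n)}$. Consequently
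$$L=\left\lfloor\frac{\log P}{2\log|\Sigma_2|}\right\rfloor\to\infty,\qquad |\Sigma_2|^L\le\sqrt P.$$

*The library.* Partition $\mathcal A^Y$ into $\lceil B/L\rceil$ blocks of length at most $L$. Build a *coarse* table for each $\Sigma_1$-valued function supported on a single point. Build a *fine* table for each $\Sigma_2$-valued function supported on one of these blocks. The total size is at most $B^2(|\Sigma_1|+\sqrt P)=O(P/n^4)$.

*The ports.* Give each rich row one coarse port per point and one fine port per block. Each port will lead to a table supported on its own point or block. Thus $J=B+\lceil B/L\rceil=(1+o(1))B$, and Lemma B.5 costs $(1+o(1))P/e$.

A policy with a rich row now has value $w\sigma_1+w'\sigma_2$. The weights $w,w'$ are fixed. The entries $\sigma_1\in\Sigma_1$ and $\sigma_2\in\Sigma_2$ can be chosen independently for each policy, because the library contains every combination.

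By (2), choose $\sigma_1$ so that the remainder $\rho=r(\pi)-w\sigma_1$ lies in $[0,D)$. If $\rho<1$, take $\sigma_2=0$. Otherwise, (2) gives $\sigma_2$ with $0\le\rho-w'\sigma_2<\rho/D<1$. This proves (1). ∎

**Lemma B.8.** *In any environment, every real function on trajectories of length $N\ge2$ is the return of a machine of size $k(nk)^{N-2}$.*

*Proof.* Let $U$ be the set of sequences of $N-1$ pairs that begin at $s_0$. Fix a pair $b=(s_0,a^*)$ and start from $b^{N-1}$. On seeing $(s,a)$, append it, delete the first pair, and overwrite the state in the new first pair by $s_0$.

A triple $(u,s,a)$ is itself a trajectory of length $N$, so $R$ is an arbitrary function on trajectories. Overwriting has no effect during the first $N-1$ updates. Writing $\tau_{\le t}$ for the first $t+1$ pairs of $\tau$, we obtain
$$G(\tau)=\sum_{t=0}^{N-1}\gamma^tR\big(b^{N-1-t}\tau_{\le t}\big).$$

For $\tau=b^N$, the right side is a positive multiple of $R(b^N)$. For any other $\tau$, the last term is $\gamma^{N-1}R(\tau)$, and every earlier term involves a trajectory with strictly more leading copies of $b$ than $\tau$ has. Ordered by the number of leading copies, the linear system is triangular with nonzero diagonal. It can therefore be solved for any prescribed $G$. ∎

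Lemmas B.6–B.8 prove Theorem 4.2. ∎

### B.3 Proofs of the Remaining Results

**Proof of Corollary 4.3.** Combine Theorems 4.1 and 4.2. We always have $nk\le e$, and $nk=o(e)$ when $e/n\to\infty$. The constant $\eta$ is arbitrary. ∎

**Proof of Proposition 4.4.** Declare every row poor and apply the last claim of Lemma B.4 with $\beta\le1$. The initial tree adds at most $P/n^4$ memory states. ∎

**Proof of Proposition 4.5.** Each set counted in Lemma B.1 is within distance $\varepsilon P$ of at most $2^{H(\varepsilon)P}$ SOAPs. For any fixed $0<\eta<1-H(\varepsilon)$, machines of size at most $(1-H(\varepsilon)-\eta)P/(e\log P)$ therefore $\varepsilon$-realize at most $2^{(1-\eta+o(1))P}$ SOAPs. This proves necessity.

For sufficiency, let $v=2^{(H(\varepsilon)+o(1))\ell}$ be the size of a Hamming ball of radius $\lfloor\varepsilon\ell\rfloor$ in $\{-1,0\}^\ell$. Choose $\lceil\ell2^\ell/v\rceil$ words independently and uniformly. The expected number of words outside all of their balls is at most $2^\ell\exp(-\ell)<1$. Hence there is a covering code of size $2^{(1-H(\varepsilon)+o(1))\ell}$. We can thus take
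$$\ell=(1-o(1))\frac{\log P}{1-H(\varepsilon)}$$
with a code of size at most $P/n^{12}$.

Now modify Lemma B.6 for rich rows only. Use blocks of length $\ell$, and replace $g(x,\cdot)$ on each block by a nearest codeword. Treat the fewer than $\ell$ leftover points exactly, as singleton blocks. The added tables have total size $O(P/n^4)$, and
$$J\le B/\ell+\ell=(1+o(1))B/\ell.$$
The machine has size at most $(1+o(1))P/(e\ell)$. Its policies of value zero differ from $\Pi_G$ in at most $\varepsilon P$ places, and a threshold just below zero selects exactly those policies. ∎

**Proof of Proposition 4.6.** Lowering the thresholds slightly turns each condition $V_i^\pi\ge\theta_i$ into a strict one. Fix a skeleton in the proof of Lemma B.1. Each coordinate then selects one of at most $(11P)^{mnk+e+1}$ sets. Over all skeletons, the number of intersections of $c$ such sets is at most
$$2^{\,m(e+cnk)\log(11P)+O(cn^3)}.$$
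Since $cn^3=o(P)$, this is at most $2^{(1-\eta+o(1))P}$ at the stated size. ∎
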